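\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\prt}[1]{\left(#1\right)}
\newcommand{\brk}[1]{\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Distributed Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the convergence theorems of Huang, Li, Milzarek, Pu, and Qiu for distributed random reshuffling (D-RR), in which $n$ networked agents with $m$ component functions each minimize the average of all components. For smooth strongly convex components, we compare D-RR with a copy of itself whose gradients are frozen at the minimizer. The copy is linear, and its distance to D-RR obeys one scalar recursion. This gives the $\cO(1/(mT^2))$ rate after $T$ epochs without coupled error recursions or bootstrapping. It also allows larger stepsizes and sharpens the rate to $\cO(1/(mnT^2)+1/((1-\rho)^2m^2T^2))$, where $1-\rho$ is the spectral gap. For smooth nonconvex components, the $\cO(1/T^{2/3})$ rate follows from the usual descent estimate and one convolution inequality. The original bounds are recovered with their explicit constants, after correcting one misplaced power of the strong convexity parameter. An example shows that this correction is necessary.
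\end{abstract}

\section{Introduction}

This paper concerns a network of agents $[n]:=\{1,\dots,n\}$ that cooperate to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1m\sum_{\ell=1}^m f_{i,\ell}(x),
\end{equation}
where only agent $i$ can evaluate $f_{i,1},\dots,f_{i,m}$. In the distributed random reshuffling (D-RR) method of Huang, Li, Milzarek, Pu, and Qiu \cite{drr}, each agent passes through its components in a random order and averages with its neighbors after every gradient step. The main theorem of \cite{drr} states that, for smooth strongly convex components and decreasing stepsizes, the mean squared distance to the minimizer is $\cO(1/(mT^2))$ after $T$ epochs. Two further theorems treat a constant stepsize and nonconvex components.

The proof of the main theorem tracks the error of the network average and the consensus error, each of which drives the other. It merges their recursions into a Lyapunov function with a stepsize-dependent weight, bounds this function between and within epochs, and then solves the two recursions again in turn \cite[Lemmas 4--12]{drr}. In contrast, the analysis of centralized random reshuffling (RR) in \cite{mkr} rests on a single recursion. It is therefore natural to ask: \emph{Does a single recursion also suffice over a network?}

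We show that it does. Instead of comparing the agents with their average, we give each agent its own reference point and let the reference points communicate exactly as the agents do.

\subsection{Related Work}

D-RR combines distributed gradient descent \cite{no} with RR. For centralized RR, the work \cite{mkr} compares the inner iterates with shifted copies of the minimizer by means of a three-point identity for Bregman divergences. We borrow this idea: Lemma \ref{lem:three} below is the one-step estimate behind \cite[Theorem 1]{mkr}, and for $n=1$ our reference points are those of \cite{mkr}. The authors of \cite{drr} also use these points, but only for the network average. Comparison with an auxiliary sequence is a familiar device more generally; see, e.g., \cite{mania}. With a central server and constant stepsizes, the work \cite{yrs} shows that $1/(mnT^2)$ is the right order for minibatch RR when $T$ is large, up to logarithmic factors.

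The follow-up work \cite{hzp} adds gradient tracking or exact diffusion to RR and analyzes the resulting methods through Lyapunov functions. It also proves a nonconvex bound for D-RR in expectation, with a better dependence on $m$ than the pathwise bound of \cite{drr}; we do not reprove that bound. For strongly convex D-RR, both \cite{hzp} and the survey \cite{survey} quote the rate of \cite{drr}, and we know of no other proof.

Closest in spirit is the work \cite{lm}, which simplifies the analysis of decentralized gradient descent and diffusion by viewing each iteration as a contraction of the stacked iterate and then locating its fixed point. The work \cite{vmd} develops this view for unbiased gradient noise. We also work with the stacked iterate. Under reshuffling, however, the map changes at every step and the noise is biased, so we replace the fixed point by an explicit moving trajectory. Our nonconvex proof uses a small-gain argument, a technique applied to distributed optimization in \cite{nos}. Table \ref{tab:comp} summarizes the strongly convex bounds.

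\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & Order of admissible $\alpha_0$ & Constant stepsize & Decreasing stepsizes\\
\midrule
\cite{drr} & $\frac{(1-\rho)\mu}{L^2}$ & $\cO\prt{\frac{m\alpha^2}{(1-\rho)^3}}$ & $\cO\prt{\frac{1}{(1-\rho)^3mT^2}}$\\[2mm]
This paper & $\min\left\{\frac1L,\frac{1-\rho}{\mu}\right\}$ & $\cO\prt{\frac{m\alpha^2}{n}+\frac{\alpha^2}{(1-\rho)^2}}$ & $\cO\prt{\frac1{mnT^2}+\frac{1}{(1-\rho)^2m^2T^2}}$\\
\bottomrule
\end{tabular}
\caption{Bounds for D-RR with $\mu$-strongly convex, $L$-smooth components. The third column shows the limiting error. With decreasing stepsizes, both analyses also require $\alpha_0=\cO(1/(m\mu))$.}
\label{tab:comp}
\end{table}

\subsection{Main Contributions}

Our main contribution is a short proof of Theorem \ref{thm:dec}, which strengthens \cite[Theorem 1]{drr}. The proof consists of a one-step inequality, a second-moment bound for a linear recursion, and an induction over epochs. It never estimates the consensus error of D-RR.

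The same lemmas give Theorem \ref{thm:const} for a constant stepsize, which strengthens \cite[Theorem 2]{drr}. For nonconvex components, Theorem \ref{thm:ncvx} strengthens \cite[Theorem 4]{drr}, again without a Lyapunov function.

Corollaries \ref{cor:scvx} and \ref{cor:ncvx} verify these implications term by term, and Remark \ref{rem:misprint} explains the one constant of \cite{drr} that must be corrected. The only specialized facts used without proof are the textbook inequalities \eqref{eq:breg}.

\subsection{Notation}

Bold letters denote matrices $\bu\in\R^{n\times p}$ with rows $u_1^\T,\dots,u_n^\T$, and $\1\in\R^n$ is the all-ones vector. With $\norm{\cdot}$ the Euclidean norm, we set
\[
\bar u:=\frac1n\sum_{i=1}^n u_i,\qquad \bar\bu:=\1\bar u^\T,\qquad \bu_\perp:=\bu-\bar\bu,\qquad
|\bu|^2:=\frac1n\sum_{i=1}^n\norm{u_i}^2=\norm{\bar u}^2+|\bu_\perp|^2 .
\]
A single counter $k=mt+\ell$, with $0\le\ell<m$, labels step $\ell$ of epoch $t$. We use the convention $0^0=1$.

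\subsection{Organization}

Section \ref{sec:alg} recalls D-RR and outlines the arguments. Sections \ref{sec:scvx} and \ref{sec:ncvx} treat the strongly convex and nonconvex cases, and Section \ref{sec:concl} concludes. Appendix \ref{app:lemmas} proves the supporting lemmas, and Appendix \ref{app:compare} compares our bounds with those of \cite{drr}.

\section{The Distributed Random Reshuffling Algorithm}\label{sec:alg}

The network enters only through its mixing matrix $W\in\R^{n\times n}$.

\begin{assumption}\label{ass:W}
We have $W\1=\1$ and $\1^\T W=\1^\T$, and the spectral norm $\rho$ of $W-\frac1n\1\1^\T$ is less than $1$.
\end{assumption}

This covers the setting of \cite{drr}, where $W$ is also symmetric and nonnegative. We abbreviate
\[
\delta:=1-\rho^2,\qquad \beta:=\sum_{j\ge1}\rho^j=\frac{\rho}{1-\rho}\le\frac{2\rho}{\delta}.
\]

\begin{lemma}\label{lem:W}
Under Assumption \ref{ass:W}, multiplication by $W$ preserves row averages, $|(W\bu)_\perp|\le\rho|\bu_\perp|$, and $|W\bu|\le|\bu|$. If $\bu^{k+1}=W(\bu^k-\gamma_k\bg^k)$ with $\gamma_k\ge0$ for all $k\geq0$, then
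\begin{equation}\label{eq:unroll}
\bar u^{k+1}=\bar u^k-\gamma_k\bar g^k,\qquad
|\bu^k_\perp|\le\rho^k|\bu^0_\perp|+\sum_{j=1}^k\rho^j\gamma_{k-j}|\bg^{k-j}| .
\end{equation}
\end{lemma}

\begin{proof}
The first claims follow from $\1^\T W=\1^\T$ and $(W\bu)_\perp=(W-\frac1n\1\1^\T)\bu_\perp$. For the last, iterate $|\bu^{k+1}_\perp|\le\rho(|\bu^k_\perp|+\gamma_k|\bg^k|)$.
\end{proof}

\subsection{Algorithm}

At the start of epoch $t$, the agents independently draw uniformly random permutations $(\pi^i_0,\dots,\pi^i_{m-1})$ of $[m]$. For $k=mt+\ell$, let $\nabla F_k(\x)$ be the matrix with rows $\nabla f_{i,\pi^i_\ell}(x_i)^\T$, and let $\gamma_k:=\alpha_t>0$ be the stepsize of that epoch. From an arbitrary deterministic $\x^0$, D-RR \cite[Algorithm 1]{drr} iterates
\begin{equation}\label{eq:drr}
\x^{k+1}=W\prt{\x^k-\gamma_k\nabla F_k(\x^k)} .
\end{equation}
We write $b:=|\x^0_\perp|^2$ for the initial disagreement.

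\subsection{Roadmap: Strongly-Convex Case}

\begin{assumption}\label{ass:scvx}
Every $f_{i,\ell}$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient.
\end{assumption}

For such a function $h$, the divergence $D(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ satisfies, for all $x,y$ \cite[Section 2.1]{nesterov},
\begin{equation}\label{eq:breg}
\max\left\{\frac\mu2\norm{x-y}^2,\ \frac1{2L}\norm{\nabla h(x)-\nabla h(y)}^2\right\}\le D(y,x)\le\frac L2\norm{x-y}^2 .
\end{equation}
These inequalities give the following estimate, which is due to \cite{mkr}.

\begin{lemma}\label{lem:three}
Let $h$ be as above and $0<\gamma\le1/L$. For all $x,z,w\in\R^p$,
\[
\norm{x-z-\gamma(\nabla h(x)-\nabla h(w))}^2\le(1-\gamma\mu)\norm{x-z}^2+\gamma L\norm{z-w}^2 .
\]
\end{lemma}

\begin{proof}
Put $g:=\nabla h(x)-\nabla h(w)$. By the definition of $D$ and \eqref{eq:breg},
\[
2\langle g,x-z\rangle=2D(z,x)+2D(x,w)-2D(z,w)\ge\mu\norm{x-z}^2+\gamma\norm{g}^2-L\norm{z-w}^2 .
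\]
Insert this into $\norm{x-z-\gamma g}^2=\norm{x-z}^2-2\gamma\langle g,x-z\rangle+\gamma^2\norm{g}^2$.
\end{proof}

Let $x^*$ solve \eqref{eq:P}, and put $\x^*:=\1(x^*)^\T$ and
\[
\kappa:=\frac L\mu,\qquad \sigma_*^2:=\frac1{mn}\sum_{i,\ell}\norm{\nabla f_{i,\ell}(x^*)}^2,\qquad a:=\norm{\bar x^0-x^*}^2,\qquad \cE_t:=\E|\x^{mt}-\x^*|^2 .
\]
Thus $\cE_t$ is the agents' mean squared error after $t$ epochs, and $\cE_0=a+b$. To bound it, we introduce the \emph{frozen trajectory}
\begin{equation}\label{eq:frozen}
\z^{k+1}=W\prt{\z^k-\gamma_k\nabla F_k(\x^*)},
\end{equation}
where $\z^0$ is deterministic and $\bar z^0=x^*$. It uses the same permutations as \eqref{eq:drr}. The argument has three steps.
\begin{enumerate}[label=(\roman*)]
\item Both trajectories are mixed by the same nonexpansive matrix. Hence their distance obeys the centralized recursion, in which the network does not appear (Lemma \ref{lem:track}).
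\item The recursion \eqref{eq:frozen} is linear and does not involve $\x^k$. A variance bound and a geometric series show that $\z^k$ stays close to $\x^*$ (Lemma \ref{lem:frozen}).
\item Inserting the second bound into the first gives the rate (Theorem \ref{thm:dec}).
\end{enumerate}

\subsection{Roadmap: Nonconvex Case}

\begin{assumption}\label{ass:ncvx}
Every $f_{i,\ell}$ has an $L$-Lipschitz gradient and is bounded below by a constant $\bar f_{i,\ell}$.
\end{assumption}

As in \cite{drr}, put $\bar f:=\inf f$ and $B^2:=2L(\bar f-\frac1{mn}\sum_{i,\ell}\bar f_{i,\ell})\ge0$. A gradient step with stepsize $1/L$ from $x$ lowers $f_{i,\ell}$ by at least $\norm{\nabla f_{i,\ell}(x)}^2/(2L)$, and cannot take it below $\bar f_{i,\ell}$. Averaging gives the standard bound (cf.\ \cite[Proposition 2]{mkr})
\begin{equation}\label{eq:gradbound}
\frac1{mn}\sum_{i,\ell}\norm{\nabla f_{i,\ell}(x)}^2\le2L(f(x)-\bar f)+B^2 .
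\end{equation}
Here we track one error, the distance of the agents from the average at the start of the current epoch. It controls the descent of $f$ (Lemma \ref{lem:descent}), and we bound it over the whole run at once (Lemma \ref{lem:drift}). Summing over epochs then proves Theorem \ref{thm:ncvx}.

\section{Convergence Analysis: Strongly-Convex Case}\label{sec:scvx}

Assumptions \ref{ass:W} and \ref{ass:scvx} are in force throughout this section.

\subsection{Supporting Lemmas}

We measure the gap between the two trajectories just before mixing:
\[
\bv^0:=\x^0-\z^0,\qquad \bv^{k+1}:=\x^k-\z^k-\gamma_k\brk{\nabla F_k(\x^k)-\nabla F_k(\x^*)} .
\]
Subtracting \eqref{eq:frozen} from \eqref{eq:drr} shows that $\x^k-\z^k=W\bv^k$ for $k\ge1$.

\begin{lemma}\label{lem:track}
If $\gamma_k\le1/L$, then for every realization of the permutations,
\begin{equation}\label{eq:key}
|\bv^{k+1}|^2\le(1-\gamma_k\mu)|\bv^k|^2+\gamma_kL|\z^k-\x^*|^2 .
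\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:three} to each row with $w=x^*$, average over the rows, and use $|\x^k-\z^k|\le|\bv^k|$.
\end{proof}

The next lemma bounds the two orthogonal parts of the last term in \eqref{eq:key}.

\begin{lemma}\label{lem:frozen}
For every epoch $t$, we have $\bar z^{mt}=x^*$. For every step $k$ of that epoch,
\[
\E\norm{\bar z^k-x^*}^2\le\frac mn\alpha_t^2\sigma_*^2,\qquad
\prt{\E|\z^k_\perp|^2}^{1/2}\le\rho^k|\z^0_\perp|+\sigma_*\sum_{j=1}^k\rho^j\gamma_{k-j} .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:frozen}.
\end{proof}

\subsection{Main Results: Strongly-Convex Case}

We begin with decreasing stepsizes. The parameter $c$ below serves two purposes: $c=1$ recovers the constants of \cite{drr}, while $c=2$ gives a better dependence on the spectral gap.

\begin{theorem}\label{thm:dec}
Let $\alpha_t=\frac{\theta}{m\mu(t+K)}$ with $\theta\ge6$ and $K\ge\max\{4,\frac{\theta\kappa}{m},\frac{2}{m(1-\rho)}\}$. Then, for all $t\ge0$ and $c\ge1$,
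\[
\cE_t\le c\prt{\frac K{t+K}}^{\theta}\cE_0+c\,\alpha_t^2\sigma_*^2\brk{2\kappa\prt{\frac mn+4\beta^2}+\frac{4\beta^2}{c-\rho^2}} .
\]
\end{theorem}

\begin{proof}
Take $\z^0=\x^*$, and note that $\alpha_t\le1/L$.

\textbf{Step 1: The frozen trajectory.} If step $k$ lies in epoch $t$, then step $k-j$ lies at most $1+j/m$ epochs earlier, so $\gamma_{k-j}\le\alpha_t(1+\frac1K+\frac j{mK})$. Since $\sum_{j\ge1}j\rho^j=\beta/(1-\rho)$,
\[
\sum_{j=1}^k\rho^j\gamma_{k-j}\le\beta\alpha_t\prt{1+\frac1K+\frac1{mK(1-\rho)}}\le2\beta\alpha_t .
\]
With $V:=(m/n+4\beta^2)\sigma_*^2$, Lemma \ref{lem:frozen} now gives
\begin{equation}\label{eq:zsize}
\E|\z^k_\perp|^2\le4\beta^2\alpha_t^2\sigma_*^2,\qquad \E|\z^k-\x^*|^2\le V\alpha_t^2 .
\end{equation}

\textbf{Step 2: The recursion.} Put $e_t:=\E|\bv^{mt}|^2$ and $q_t:=(1-\alpha_t\mu)^m$. Applying \eqref{eq:key} to the $m$ steps of epoch $t$ yields
\[
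e_{t+1}\le q_te_t+(1-q_t)\kappa V\alpha_t^2 .
\]
Let $r:=\alpha_{t+1}/\alpha_t=(1+\frac1{t+K})^{-1}\in[\frac45,1)$. Then $q_t\le\exp(-\frac{\theta}{t+K})\le r^\theta$. Moreover $1+q_t\le1+r^6\le2r^2$, because $2r^2-1-r^6=(1-r^2)(r^4+r^2-1)\ge0$. Hence
\[
e_{t+1}-2\kappa V\alpha_{t+1}^2\le q_t\prt{e_t-2\kappa V\alpha_t^2} .
\]
Since $e_0=\cE_0$ and $q_0\cdots q_{t-1}\le(\alpha_t/\alpha_0)^\theta$, it follows that
\begin{equation}\label{eq:et}
e_t\le\prt{\frac K{t+K}}^\theta\cE_0+2\kappa V\alpha_t^2 .
\end{equation}

\textbf{Step 3: The error.} The case $t=0$ is trivial, so let $k=mt\ge1$. As $\bar z^k=x^*$, we have $\x^k-\x^*=W\bv^k+\z^k_\perp$. Lemma \ref{lem:W} and the Cauchy--Schwarz inequality with the vector $(\rho,\sqrt{c-\rho^2})$ give
\[
|\x^k-\x^*|^2\le\norm{\bar v^k}^2+\prt{\rho|\bv^k_\perp|+|\z^k_\perp|}^2\le c\,|\bv^k|^2+\frac{c}{c-\rho^2}|\z^k_\perp|^2 .
\]
Take expectations and use \eqref{eq:zsize} and \eqref{eq:et}.
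\end{proof}

\begin{remark}\label{rem:rate}
With $c=2$, Theorem \ref{thm:dec} implies
\[
\cE_t\le2\prt{\frac K{t+K}}^\theta\cE_0+\frac{4\theta^2L\sigma_*^2}{\mu^3(t+K)^2}\prt{\frac1{mn}+\frac{6\beta^2}{m^2}} .
\]
For $m\ge n\beta^2$, the last term is $\cO(1/(mnt^2))$ with a constant independent of the network.

For any constant stepsize $\alpha\le1/L$, the bounds \eqref{eq:zsize} are immediate from Lemma \ref{lem:frozen}, and \eqref{eq:key} gives $e_t\le(1-\alpha\mu)^{mt}\cE_0+\kappa V\alpha^2$. Step 3 with $c=2$ then yields
\[
\cE_t\le2(1-\alpha\mu)^{mt}\cE_0+2\kappa\alpha^2\sigma_*^2\prt{\frac mn+8\beta^2} .
\]
\end{remark}

The last bound already gives the $\cO(m\alpha^2)$ limiting error of \cite[Theorem 2]{drr}. That theorem also shows that all but an $\cO(\alpha)$ fraction of the initial disagreement decays at the speed of the network. To capture this, we start the frozen trajectory with the same disagreement as D-RR.

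\begin{theorem}\label{thm:const}
Let $\alpha_t=\alpha\le\min\{\frac1L,\frac{\delta}{2\mu}\}$, and put
\[
H:=a+\frac{4\alpha L}{\delta}b,\qquad N:=\kappa\alpha^2\sigma_*^2\prt{\frac mn+2\beta^2},\qquad M:=3\prt{\sigma_*^2+L^2H+2L^2N}.
\]
Then, for all $t\ge0$,
\[
\cE_t\le(1-\alpha\mu)^{mt}H+N+\rho^{mt}b+\alpha^2\beta^2M .
\]
\end{theorem}

\begin{proof}
Take $\z^0=\x^*+\x^0_\perp$, so that $|\bv^0|^2=a$. Lemma \ref{lem:frozen} gives $\E|\z^k-\x^*|^2\le2\rho^{2k}b+N/\kappa$. Let $q:=1-\alpha\mu$, so that $q-\rho^2\ge\delta/2$. Unrolling \eqref{eq:key}, we obtain
\[
\E\norm{\bar x^k-\bar z^k}^2\le\E|\bv^k|^2\le q^ka+2\alpha Lb\,\frac{q^k-\rho^{2k}}{q-\rho^2}+N\le q^kH+N .
\]
For $k=mt$, the left side equals $\E\norm{\bar x^k-x^*}^2$. It remains to bound $\E|\x^k_\perp|^2$.

The last display, Lemma \ref{lem:frozen}, and
\[
|\nabla F_k(\bar\x^k)|\le|\nabla F_k(\x^*)|+L\norm{\bar x^k-\bar z^k}+L\norm{\bar z^k-x^*}
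\]
give $\E|\nabla F_k(\bar\x^k)|^2\le M$. Gradient steps are nonexpansive by Lemma \ref{lem:three} with $z=w$, so
\[
|\x^{k+1}_\perp|\le\rho\,|\x^k-\alpha\nabla F_k(\x^k)-\bar\x^k|\le\rho|\x^k_\perp|+(1-\rho)\alpha\beta|\nabla F_k(\bar\x^k)| .
\]
By convexity of the square, $\E|\x^{k+1}_\perp|^2\le\rho\,\E|\x^k_\perp|^2+(1-\rho)\alpha^2\beta^2M$. Therefore $\E|\x^k_\perp|^2\le\rho^kb+\alpha^2\beta^2M$.
\end{proof}

We now recover the bounds of \cite{drr}. In our notation, its constants $H_0$ and $X:=\hat X_1/n$ are
\[
H_0=a+\frac{16\kappa\alpha_0L}{\delta}b,\qquad
X=\frac{30L^2H_0+840(m+\kappa)\sigma_*^2+15\rho^2\sigma_*^2}{\delta}+\frac{m\delta\sigma_*^2}{8\kappa}.
\]
The hypotheses below are a subset of those of \cite[Theorems 1 and 2]{drr}.

\begin{corollary}\label{cor:scvx}
Suppose that $\alpha_0\le\frac{\delta\mu}{8\sqrt{30}L^2}$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha_t=\frac\theta{m\mu(t+K)}$ with $\theta>12$ and $K\ge\theta/2$, then for every $\Gamma\ge1$,
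\begin{equation}\label{eq:orig1}
\cE_t\le\prt{\frac K{t+K}}^{\frac\theta2}(a+\Gamma b)+\prt{\frac{1+\rho^2}2}^{mt}b
+\alpha_t^2\brk{\frac\theta{\theta-4}\prt{2\kappa m\sigma_*^2+\frac{\Gamma X}\delta}+\frac{4X}{\delta^2}} .
\end{equation}
If $b=0$, this holds for every $\Gamma\ge0$.
\item If $\alpha_t=\alpha$, then
\[
\cE_t\le\prt{1-\frac{\alpha\mu}4}^{mt}H_0+4\alpha^2\sigma_*^2\prt{\kappa m+\frac{240\rho^2\kappa^2}{\delta^2}}+\prt{\frac{1+\rho^2}2}^{mt}b+\frac{4\alpha^2X}{\delta^2} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{app:cor1}.
\end{proof}

\begin{remark}\label{rem:misprint}
Part (ii) is exactly the bound of \cite[Theorem 2]{drr}. The bound printed in \cite[Theorem 1]{drr} is \eqref{eq:orig1} with $\Gamma=96L^2/(\mu^3\delta)$, where $\mu^3$ should read $\mu^2$. The extra factor enters in the proof of \cite[Lemma 12]{drr}, which bounds $1/\mu+\alpha_t$ by $2/\mu^2$ instead of $2/\mu$.

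Part (i) proves the corrected statement in all cases, since $96\kappa^2/\delta\ge1$. It also proves the printed statement whenever $b=0$ or $\mu\le96\kappa^2/\delta$. The latter can always be arranged by rescaling the components, which leaves the iterates unchanged. Without any restriction the printed statement is false; see Appendix \ref{app:example}.
\end{remark}

\section{Convergence Analysis: Nonconvex Case}\label{sec:ncvx}

In this section, Assumptions \ref{ass:W} and \ref{ass:ncvx} hold, $\alpha_t=\alpha$, and the number of epochs $T\ge1$ is fixed. All statements hold for every realization of the permutations. For a step $k$ of epoch $t$, put $\y^k:=\bar\x^{mt}$ and $d_k:=|\x^k-\y^k|$. Also let
\[
\phi_t:=f(\bar x^{mt})-\bar f,\qquad \Phi:=\max_{0\le t\le T}\phi_t,\qquad \tau:=m+\beta .
\]

\subsection{Supporting Lemmas}

The first lemma is the usual descent estimate for one epoch; compare \cite{mkr} and \cite[Lemma 13]{drr}.

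\begin{lemma}\label{lem:descent}
If $\alpha mL\le1$, then
\[
\phi_{t+1}\le\phi_t-\frac{\alpha m}2\norm{\nabla f(\bar x^{mt})}^2+\frac{\alpha L^2}2\sum_{\ell=0}^{m-1}d_{mt+\ell}^2 .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:descent}.
\end{proof}

The second lemma replaces the coupled estimates and the Lyapunov function of \cite[Lemmas 14 and 15]{drr}.

\begin{lemma}\label{lem:drift}
If $6\alpha L\tau\le1$, then
\[
\sum_{k=0}^{mT-1}d_k^2\le\frac{3b}\delta+3\alpha^2\tau^2mT\prt{2L\Phi+B^2} .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:drift}.
\end{proof}

\subsection{Main Results: Nonconvex Case}

\begin{theorem}\label{thm:ncvx}
If $6\alpha L\tau\le1$ and $6\alpha^3L^3\tau^2mT\le1$, then
\[
\frac1T\sum_{t=0}^{T-1}\norm{\nabla f(\bar x^{mt})}^2\le\frac{4\phi_0}{\alpha mT}+\frac{6L^2b}{\delta mT}+6\alpha^2L^2\tau^2B^2 .
\]
\end{theorem}

\begin{proof}
Put $R:=\phi_0+\frac32\alpha L^2(b/\delta+\alpha^2\tau^2mTB^2)$. For each $0\le s\le T$, summing Lemma \ref{lem:descent} over $t<s$ and applying Lemma \ref{lem:drift} gives
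\[
\phi_s+\frac{\alpha m}2\sum_{t<s}\norm{\nabla f(\bar x^{mt})}^2\le R+3\alpha^3L^3\tau^2mT\,\Phi\le R+\frac\Phi2 .
\]
Choosing $s$ with $\phi_s=\Phi$ shows that $\Phi\le2R$, so the right side is at most $2R$. Now take $s=T$, drop $\phi_T\ge0$, and divide by $\alpha mT/2$.
\end{proof}

\begin{remark}
With the largest admissible stepsize, the bound is $\cO\big((\frac{\tau}{mT})^{2/3}+\frac\tau{mT}\big)$. Once $m\ge\beta$, this is $\cO(1/T^{2/3})$ with a constant independent of the network.
\end{remark}

Substituting $\alpha=\eta/(mT^\nu)$, with $\eta>0$ and $\nu\in(0,1)$, into the next corollary gives \cite[Theorem 4]{drr}.

\begin{corollary}\label{cor:ncvx}
If $\alpha\le\frac{\delta}{4\sqrt3L(m+2)}$ and $\alpha^3L^3mT\prt{\frac{24m(m+4)}\delta+\frac{768}{\delta^3}}\le1$, then
\[
\min_{0\le t<T}\norm{\nabla f(\bar x^{mt})}^2\le\frac{12}{\alpha mT}\prt{\phi_0+\frac{16\alpha L^2b}{\delta^2}}+\frac{18\alpha^2L^2B^2[m(m+4)+32]}{\delta^3} .
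\]
\end{corollary}

\begin{proof}
See Appendix \ref{app:cor2}.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the reference points of centralized RR are mixed along with the iterates, the strongly convex analysis of D-RR reduces to the centralized one-step inequality and a linear recursion. In the nonconvex case, the network only lengthens the effective delay from $m$ to $m+\beta$ steps. These two observations recover the guarantees of \cite{drr} with shorter proofs and weaker stepsize conditions.

\appendices

\section{Proofs of the Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:frozen}}\label{app:frozen}

\begin{proof}
Each $\pi^i_\ell$ is uniform on $[m]$, so $\E|\nabla F_k(\x^*)|^2=\sigma_*^2$ for every $k$. The bound on $\z^k_\perp$ thus follows from \eqref{eq:unroll} and Minkowski's inequality.

By \eqref{eq:unroll}, epoch $t$ moves $\bar z$ by $-\alpha_tm\nabla f(x^*)=0$. Hence $\bar z^{mt}=x^*$ for all $t$. Since $\sum_i\nabla f_i(x^*)=0$, for $k=mt+\ell$ we can write
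\[
\bar z^k-x^*=-\frac{\alpha_t}n\sum_{i=1}^n\sum_{j=0}^{\ell-1}\xi_{ij},\qquad \xi_{ij}:=\nabla f_{i,\pi^i_j}(x^*)-\nabla f_i(x^*).
\]
The $\xi_{ij}$ have mean zero, and those of different agents are independent. For a fixed agent, $\xi_{i0},\dots,\xi_{i,m-1}$ are exchangeable and sum to zero, so $(m-1)\E\langle\xi_{ij},\xi_{ij'}\rangle=-\E\norm{\xi_{ij}}^2\le0$ for $j\ne j'$. No cross term has positive expectation, and therefore
\[
\E\norm{\bar z^k-x^*}^2\le\frac{\alpha_t^2}{n^2}\sum_{i=1}^n\sum_{j=0}^{\ell-1}\E\norm{\xi_{ij}}^2\le\frac{\ell}{n}\alpha_t^2\sigma_*^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

\begin{proof}
Write $y:=\bar x^{mt}$. By \eqref{eq:unroll}, $\bar x^{m(t+1)}=y-\alpha mG$, where $G$ is the average of the $mn$ gradients evaluated in epoch $t$. Smoothness and $\alpha mL\le1$ give
\[
\phi_{t+1}-\phi_t\le-\alpha m\langle\nabla f(y),G\rangle+\frac{\alpha m}2\norm{G}^2=\frac{\alpha m}2\prt{\norm{G-\nabla f(y)}^2-\norm{\nabla f(y)}^2}.
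\]
Each component is used exactly once in the epoch, so Jensen's inequality yields $\norm{G-\nabla f(y)}^2\le\frac{L^2}m\sum_{\ell<m}d_{mt+\ell}^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}

\begin{proof}
Put $g_k:=|\nabla F_k(\y^k)|$, so that $|\nabla F_k(\x^k)|\le g_k+Ld_k$. For a step $k$ of epoch $t$, the two parts of \eqref{eq:unroll} give
\[
d_k\le|\x^k_\perp|+\norm{\bar x^k-\bar x^{mt}}\le\rho^k\sqrt b+\alpha\sum_{j=1}^k\omega_j\prt{g_{k-j}+Ld_{k-j}},
\]
where $\omega_j:=\rho^j+1$ for $j\le m$ and $\omega_j:=\rho^j$ for $j>m$. These weights sum to $\tau$.

Regard $d=(d_k)$ and $g=(g_k)$, for $0\le k<mT$, as vectors in $\R^{mT}$. Delaying such a vector by $j$ places and padding with zeros does not increase its norm. The triangle inequality therefore gives
\[
\norm d\le\sqrt{b/\delta}+\alpha\tau\prt{\norm g+L\norm d}.
\]
Since $\alpha\tau L\le\frac16$ and $2(\frac65)^2\le3$, we obtain $\norm d^2\le3b/\delta+3\alpha^2\tau^2\norm g^2$. Finally, applying \eqref{eq:gradbound} to each epoch gives $\norm g^2\le mT(2L\Phi+B^2)$.
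\end{proof}

\section{Comparison with the Original Bounds}\label{app:compare}

\subsection{Proof of Corollary \ref{cor:scvx}}\label{app:cor1}

\begin{proof}
The hypothesis implies $\alpha_0L\le1$ and $\alpha_0\mu\le\delta/2\le1-\rho$.

(i) These inequalities give $K\ge\theta\kappa/m$ and $mK(1-\rho)\ge\theta$, and we also have $K>6$. Theorem \ref{thm:dec} with $c=1$ and $\beta\le2/\delta$ yields
\[
\cE_t\le\prt{\frac K{t+K}}^\theta(a+b)+\alpha_t^2\prt{2\kappa m\sigma_*^2+\frac{48\kappa\sigma_*^2}{\delta^3}} .
\]
This implies \eqref{eq:orig1}, because $b\le\Gamma b$ and $4X/\delta^2\ge3360\kappa\sigma_*^2/\delta^3$.

(ii) We compare the four terms of Theorem \ref{thm:const} with the four claimed terms. For the first three, use
\[
H\le H_0,\qquad N\le\kappa\alpha^2\sigma_*^2\prt{m+\frac{8\rho^2}{\delta^2}},\qquad \rho\le\frac{1+\rho^2}2 .
\]
Since $\kappa\alpha^2L^2\le\delta^2/1920$, we also have $L^2N\le m\sigma_*^2$. Hence $M\le3L^2H_0+9m\sigma_*^2\le X$, and $\beta^2\le4/\delta^2$ handles the fourth term.
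\end{proof}

\subsection{Proof of Corollary \ref{cor:ncvx}}\label{app:cor2}

\begin{proof}
We have $\tau\le m+2/\delta\le(m+2)/\delta$, so $6\alpha L\tau\le6/(4\sqrt3)<1$. Moreover $6\tau^2\le12m^2+48/\delta^2$. This is at most $24m(m+4)/\delta+768/\delta^3$, so Theorem \ref{thm:ncvx} applies. It is also at most $18[m(m+4)+32]/\delta^3$, so each term of that theorem is bounded by the corresponding claimed term.
\end{proof}

\subsection{The Example for Remark \ref{rem:misprint}}\label{app:example}

Take $n=2$, $m=p=1$, $W=\frac12\1\1^\T$, $\theta=13$, and a large integer $K$. Set
\[
\mu=K^3,\qquad L=3\mu,\qquad f_{1,1}(x)=\frac\mu2x^2,\qquad f_{2,1}(x)=\frac{3\mu}2x^2,\qquad \x^0=(1,-1)^\T .
\]
Then $x^*=0$, $\rho=\sigma_*=a=0$, and $b=1$. All hypotheses of \cite[Theorem 1]{drr} hold for large $K$.

After the first step, both agents hold the value $\theta/K$. Each later step $s$ multiplies this value by $1-2\theta/(s+K)$. Therefore $K^2\cE_K\to\theta^22^{-4\theta}>0$ as $K\to\infty$.

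On the other hand, the printed constant is $\Gamma=864/K^3$, and $\alpha_K^2X=1440(\alpha_KL)^2\alpha_0L=\cO(K^{-3})$. The right side of \eqref{eq:orig1} at $t=K$ is thus $\cO(K^{-3})$, and the printed inequality fails for large $K$.

\begin{thebibliography}{99}

\bibitem{drr}
K.~Huang, X.~Li, A.~Milzarek, S.~Pu, and J.~Qiu, ``Distributed random reshuffling over networks,'' \emph{IEEE Transactions on Signal Processing}, vol.~71, 2023. Statement numbers refer to arXiv:2112.15287.

\bibitem{mkr}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.

\bibitem{no}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~1, pp.~48--61, 2009.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, 2017.

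\bibitem{yrs}
C.~Yun, S.~Rajput, and S.~Sra, ``Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond,'' arXiv:2110.10342, 2021.

\bibitem{hzp}
K.~Huang, L.~Zhou, and S.~Pu, ``Distributed random reshuffling methods with improved convergence,'' arXiv:2306.12037, 2023.

\bibitem{survey}
K.~Emmanouilidis, ``Random reshuffling: General analysis and improved rates,'' arXiv:2612.42798.

\bibitem{lm}
E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' \emph{IEEE Open Journal of Signal Processing}, 2025, arXiv:2503.14353.

\bibitem{vmd}
L.~Versini, P.~Mangold, and A.~Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.

\bibitem{nos}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, pp.~2597--2633, 2017.

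\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
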